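\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nint}{\operatorname{nint}}
\newcommand{\vP}{(\mathrm{P})^*}
\newcommand{\vB}{(\mathrm{B})^*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Lagrangian Reformulation for Nonconvex Optimization:\\
A Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many optimization solvers can be used only after the constraints of a problem have been moved into its objective. Quintero, Vera, and Zuluaga showed that, for a nonconvex problem on a compact set, this step preserves both the optimal value and the optimal solutions when the infeasible points form a closed set and the multipliers exceed an explicit threshold. Their proof rests on three lemmas and an approximation argument.

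We prove the same theorem, with the same threshold, from the extreme value theorem and one inequality. The inequality is the big-$M$ estimate known from binary optimization. It applies because the limit that defines the threshold is just the smallest constraint violation of an infeasible point. The other theorems of their article then follow in a few lines each. For binary problems, the argument needs a Lipschitz objective instead of an $L$-smooth one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Which solvers can be applied to an optimization problem depends on how the problem is written. Ising machines and quantum annealers, for example, expect a \emph{quadratic unconstrained binary optimization} (QUBO) problem, so every constraint must first become a term of the objective~\cite{lucas,lasserre}. One then needs to know how heavily these terms must be weighted for the answer to remain the same.

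Quintero, Vera, and Zuluaga~\cite{qvz} study this question for the problem
\begin{equation}
\tag{P}\label{P}
\min\{f(x) : h_j(x)=0,\ j=1,\dots,m,\ x\in\D\},
\end{equation}
where $\D\subseteq\R^n$ is compact, all functions are continuous, and each $h_j$ is nonnegative on $\D$. The Lagrangian relaxation with multipliers $y\in\R^m$ is
\begin{equation}
\tag{$D_y$}\label{Dy}
\min_{x\in\D}\ \cL(x,y),\qquad \cL(x,y):=f(x)+\sum_{j=1}^m y_jh_j(x).
\end{equation}
In their terminology, \eqref{Dy} is a \emph{Lagrangian reformulation} of~\eqref{P} if the two problems have the same optimal value, and the problems are \emph{equivalent} if they also have the same optimal solutions. Their main theorem~\cite[Thm.~1]{qvz} gives explicit multipliers with these properties whenever the infeasible points of $\D$ form a closed set.\footnote{Our Theorems~1--4 correspond to the four theorems of~\cite{qvz}, in order. In one arXiv version of that article they are numbered 3, 5, 6, and 7.}

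The proof in~\cite{qvz} sorts the points of $\D$ by whether they lie within distance $\epsilon$ of the zero set of the constraints. One lemma shows, by extracting a subsequence, that the minimum of $f$ over the nearby points tends to the optimal value of~\eqref{P}. A second bounds the Lagrangian for each $\epsilon$. A third, with another subsequence, keeps the violation at the remaining points away from zero. Equality of the values follows as $\epsilon\downarrow0$, and the solution sets are treated separately.

In our proof of Theorem~\ref{thm:reform}, we sort the points only by whether they are feasible. We need no perturbed optimal value and no subsequence, and both conclusions are read from the same line. We also show that the theorem is useful when its closedness hypothesis fails, since the hypothesis can be restored by discarding part of $\D$ (Proposition~\ref{prop:local}). In this way, the results of~\cite{qvz} on strong duality, convergence, and rounding become consequences of Theorem~\ref{thm:reform}, and the three lemmas are not needed for them either.

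Two lines of earlier work are close to ours. The first concerns binary quadratic problems with integer linear constraints, where every infeasible point has violation at least one. For these problems, our inequality~\eqref{eq:key} is the \emph{big-$M$} estimate used by Lasserre~\cite[Lem.~2.1]{lasserre} and, with essentially our constant, by Gusmeroli and Wiegele~\cite[Thm.~15]{gw} and Alessandroni et al.~\cite[Obs.~2]{bigm}. We claim no credit for this estimate. Our contribution is to observe that it proves the general theorem, for which the only earlier proof we know is the one in~\cite{qvz}. The second line is the theory of exact penalties. There, Dolgopolik~\cite[Sec.~3.1]{dolgopolik} expresses the least exact penalty parameter as a supremum over the infeasible points. One could reach Theorem~\ref{thm:reform} through that formula, but bounding the supremum takes the same estimate, so the formula would only add a step.

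Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:reform} proves the main theorem and deduces the convergence results. Section~\ref{sec:apps} treats combinatorial and mixed-integer problems, and Section~\ref{sec:final} comments on the hypotheses. None of our proofs relies on a cited result.

\section{Preliminaries}
\label{sec:prelim}

Throughout, we make the assumptions of~\cite{qvz}: the set $\D\subseteq\R^n$ is nonempty and compact, the functions $f,h_1,\dots,h_m$ are real valued and continuous, and $h_j\ge0$ on $\D$ for $j=1,\dots,m$. Let
\[
h:=\sum_{j=1}^m h_j,\qquad \cH:=\{x: h_j(x)=0,\ j=1,\dots,m\}.
\]
The domain of the $h_j$ may be $\D$, $\R^n$, or any closed set in between. In each case $\cH$ is closed. The feasible set of~\eqref{P} is $\D\cap\cH$, and $h>0$ on $\D\setminus\cH$.

We write $(\cdot)^*$ for the optimal value of a problem, so that $(D_0)^*=\min_{x\in\D}f(x)$. A minimum or infimum over the empty set is $+\infty$, and $c/(+\infty)=0$ for $c\in\R$. Since $\cL(\cdot,y)=f$ on $\D\cap\cH$,
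\begin{equation}
\label{eq:weak}
(D_y)^*\le\vP\qquad\text{for all }y\in\R^m.
\end{equation}
Finally, with $d$ the Euclidean distance, the threshold in~\cite{qvz} is stated in terms of
\begin{equation}
\label{eq:htilde}
\tilde h:=\lim_{\epsilon\downarrow0}\ \min\{h(x):x\in\D,\ d(x,\cH)\ge\epsilon\}.
\end{equation}

\section{Proving the Lagrangian reformulation}
\label{sec:reform}

We begin with the main theorem, and afterwards turn to problems that lack its closedness hypothesis.

\subsection{Lagrangian reformulation}

\begin{theorem}[Lagrangian reformulation~\cite{qvz}]
\label{thm:reform}
Assume that $\D\cap\cH\ne\emptyset$ and that $\D\setminus\cH$ is closed. Then $\tilde h>0$, and the following hold with $\bar y:=\big(\vP-(D_0)^*\big)/\tilde h$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:value} If $y_j\ge\bar y$ for $j=1,\dots,m$, then \eqref{Dy} is a Lagrangian reformulation of~\eqref{P}.
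\item\label{it:sol} If $y_j>\bar y$ for $j=1,\dots,m$, then \eqref{Dy} is equivalent to~\eqref{P}.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\cH$ is closed, the sets over which $h$ is minimized in~\eqref{eq:htilde} increase to $\D\setminus\cH$ as $\epsilon\downarrow0$. Hence $\tilde h=\inf_{\D\setminus\cH}h$. This is positive, because $h$ is continuous and positive on the compact set $\D\setminus\cH$.

Let $t:=\min_j y_j\ge\bar y\ge0$. At feasible points, $\cL(x,y)=f(x)$. At any other $x\in\D$,
\begin{equation}
\label{eq:key}
\cL(x,y)\ \ge\ f(x)+t\,h(x)\ \ge\ (D_0)^*+t\,\tilde h\ =\ \vP+(t-\bar y)\,\tilde h .
\end{equation}
Thus no infeasible point has value below $\vP$, which gives~\ref{it:value}. If $t>\bar y$, every infeasible point has value above $\vP$, which gives~\ref{it:sol}.
\end{proof}

The proof includes the case $\D\setminus\cH=\emptyset$, in which $\tilde h=+\infty$, $\bar y=0$, and there is no point at which~\eqref{eq:key} must be checked. The next example (compare~\cite[Prop.~7]{gw}) shows that~\eqref{eq:key} can be tight.

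\begin{example}[Sharpness of the threshold]
Let $\D=\{0,1\}$, $f(x)=1-x$, and $h_1(x)=x$. Then $\vP=\bar y=1$, $\cL(0,y)=1$, and $\cL(1,y)=y$. For $y<\bar y$ the optimal values differ. For $y=\bar y$ they agree, but the infeasible point $1$ solves~\eqref{Dy}.
\end{example}

\subsection{Convergence and strong duality without closedness}

Let $S$ be the set of optimal solutions of~\eqref{P}. If $\D\setminus\cH$ is not closed, we apply Theorem~\ref{thm:reform} to a suitable subset of $\D$.

\begin{proposition}
\label{prop:local}
Assume that $\D\cap\cH\ne\emptyset$, and let $U\supseteq S$ be relatively open in $\D$. There is $\tau\ge0$ such that, whenever $\min_jy_j>\tau$, every optimal solution of~\eqref{Dy} lies in $U$.
\end{proposition}

\begin{proof}
The set $C:=\{x\in\D\setminus U:f(x)\le\vP\}$ is compact. It contains no feasible point, since such a point would belong to $S$. Hence Theorem~\ref{thm:reform} applies to the compact set $\D':=(\D\cap\cH)\cup C$, which has the same feasible points as $\D$ and satisfies $\D'\setminus\cH=C$. Let $\tau$ be the resulting threshold.

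Let $\min_jy_j>\tau$, and let $x$ minimize $\cL(\cdot,y)$ over $\D$. By~\eqref{eq:weak}, $f(x)\le\cL(x,y)\le\vP$. If $x\notin U$, then $x\in C$, so $x$ is an infeasible minimizer of $\cL(\cdot,y)$ over $\D'$. This contradicts Theorem~\ref{thm:reform}\ref{it:sol}.
\end{proof}

Two choices of $U$ now give the convergence results of~\cite{qvz}. Results of this kind are classical for penalty methods; see, e.g., \cite[Thm.~17.1]{nw}.

\begin{theorem}[Convergence to a primal solution]
\label{thm:conv}
Assume that $\D\cap\cH\ne\emptyset$. Let $(y_\ell)$ be a real sequence tending to $+\infty$, and let $\hat x_\ell$ minimize $f+y_\ell h$ over $\D$. Then all accumulation points of $(\hat x_\ell)$ belong to $S$.
\end{theorem}

\begin{proof}
Taking $U=\{x\in\D:d(x,S)<\epsilon\}$ in Proposition~\ref{prop:local}, for each $\epsilon>0$, shows that $d(\hat x_\ell,S)\to0$. The claim follows because $S$ is closed.
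\end{proof}

\begin{corollary}[Strong duality]
\label{cor:strong}
$\displaystyle\lim_{y_1,\dots,y_m\to\infty}(D_y)^*=\sup_{y\in\R^m}(D_y)^*=\vP$.
\end{corollary}

\begin{proof}
By~\eqref{eq:weak}, it suffices to show that the limit is $\vP$. If \eqref{P} is feasible, fix $\epsilon>0$ and take $U=\{x\in\D:f(x)>\vP-\epsilon\}$. When all $y_j$ are large, an optimal solution $x$ of~\eqref{Dy} lies in $U$, so $\vP\ge(D_y)^*\ge f(x)>\vP-\epsilon$. If \eqref{P} is infeasible, then $\delta:=\min_\D h>0$, and for $y\ge0$ we have $(D_y)^*\ge(D_0)^*+\delta\min_jy_j$, which tends to $+\infty$.
\end{proof}

\section{Reformulations of particular problems}
\label{sec:apps}

We next recover the general results that~\cite{qvz} obtains for problems with integer variables.

\subsection{Combinatorial problems}

The QUBO reformulations in~\cite{qvz} are based on the following case of Theorem~\ref{thm:reform}.

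\begin{corollary}
Let $\D\subset\Z^n$ be bounded, let each $h_j\in\Z[x]$ be nonnegative on $\D$, and assume that $\D\cap\cH\neq\emptyset$. If $y_j\ge\vP-(D_0)^*$ for $j=1,\dots,m$, then \eqref{Dy} is a Lagrangian reformulation of~\eqref{P}.
\end{corollary}

\begin{proof}
On the finite set $\D\setminus\cH$, the values of $h$ are positive integers. So Theorem~\ref{thm:reform} applies with $\tilde h\ge1$.
\end{proof}

\subsection{Mixed-integer problems}

Given $A\in\R^{m\times n}$, $b\in\R^m$, and $J\subseteq\{1,\dots,n\}$, let
\[
p(x):=\|Ax-b\|^2,\qquad q(x):=\sum_{i\in J}x_i(1-x_i).
\]
Both functions are nonnegative on $[0,1]^n$, where $q(x)=0$ means that $x_J:=(x_i)_{i\in J}$ is binary. The mixed-integer problem of~\cite{qvz} and its three relaxations are
\begin{align}
&\min\{f(x): p(x)=q(x)=0,\ x\in[0,1]^n\},\tag{B}\label{B}\\
&\min\{f(x)+y\,p(x): q(x)=0,\ x\in[0,1]^n\},\tag{B$^1_y$}\label{B1}\\
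&\min\{f(x)+z\,q(x): p(x)=0,\ x\in[0,1]^n\},\tag{B$^2_z$}\label{B2}\\
&\min\{f(x)+y\,p(x)+z\,q(x): x\in[0,1]^n\}.\tag{B$^3_{yz}$}\label{B3}
\end{align}
We write $\nint(x)$ for the result of rounding each coordinate of $x$ to a nearest integer.

For purely binary problems, \cite{qvz} proves these four problems equivalent when $f$ is $L$-smooth, by comparing three pairs of them with the help of concavity and extreme points. An $L$-smooth function has a bounded gradient on $[0,1]^n$ and is therefore Lipschitz, so the next theorem contains that result. The penalty $q$ goes back to Raghavachari~\cite{ragh}. The idea of letting a penalty absorb the Lipschitz cost of moving to a nearest feasible point is also standard; see \cite{gn,lr} and~\cite[Prop.~2.4.3]{clarke}. Combined with Theorem~\ref{thm:reform}, it handles all three relaxations at once.

\begin{theorem}
\label{thm:pure}
Let $J=\{1,\dots,n\}$, let $f$ be Lipschitz on $[0,1]^n$, and assume that \eqref{B} is feasible. There are $y',z'\in\R$ such that \eqref{B}, \eqref{B1}, \eqref{B2}, and \eqref{B3} are equivalent whenever $y>y'$ and $z>z'$.
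\end{theorem}

\begin{proof}
Theorem~\ref{thm:reform}\ref{it:value}, with $\D=\{0,1\}^n$ and the single constraint $p=0$, gives $y'$ such that $g:=f+y'p$ is at least $\vB$ on $\{0,1\}^n$. Let $K$ be a Lipschitz constant of $g$ on $[0,1]^n$ for the $\ell_1$-norm, and set $z':=2K$. Since $\min\{s,1-s\}\le2s(1-s)$ for $s\in[0,1]$, every $x\in[0,1]^n$ satisfies $\|x-\nint(x)\|_1\le2q(x)$. Hence $g(x)+z'q(x)\ge g(\nint(x))\ge\vB$, that is,
\begin{equation}
\label{eq:binary}
f(x)+y\,p(x)+z\,q(x)\ \ge\ \vB+(y-y')\,p(x)+(z-z')\,q(x).
\end{equation}
For $y>y'$ and $z>z'$, the left side equals $f(x)$ at the feasible points of~\eqref{B} and exceeds $\vB$ at all other points of $[0,1]^n$. Each of the four problems minimizes this left side over a subset of $[0,1]^n$ that contains the feasible set of~\eqref{B}. So they have the same optimal value and the same optimal solutions.
\end{proof}

For general $J$ and continuous $f$, the rounding theorem of~\cite{qvz} comes from a third choice of $U$ in Proposition~\ref{prop:local}.

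\begin{theorem}
\label{thm:mixed}
Let $f$ be continuous and assume that \eqref{B} is feasible. The optimal values of \eqref{B1}, \eqref{B2}, and \eqref{B3} tend to $\vB$ as $y,z\to\infty$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item\label{it:r1} There is $z'>0$ such that, if $z\ge z'$ and $x$ solves~\eqref{B2}, then $\nint(x_J)=x^*_J$ for some optimal solution $x^*$ of~\eqref{B}.
\item\label{it:r2} For each $y>0$ there is $z'>0$ such that, if $z\ge z'$ and $x$ solves~\eqref{B3}, then $\nint(x_J)=x^*_J$ for some optimal solution $x^*$ of~\eqref{B1}.
\end{enumerate}
\end{theorem}

\begin{proof}
The limits follow from Corollary~\ref{cor:strong}, with $\D$ the feasible set of the relaxation in question. For~\ref{it:r1}, apply Proposition~\ref{prop:local} with $\D=\{x\in[0,1]^n:Ax=b\}$, the single constraint $q=0$, and
\[
U=\bigcup_{x^*\in S}\{x\in\D:|x_i-x_i^*|<\tfrac12\text{ for all }i\in J\},
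\]
and set $z'=\tau+1$. For~\ref{it:r2}, do the same with $\D=[0,1]^n$ and the objective $f+yp$.
\end{proof}

The wording in~\cite{qvz} introduces $z'$ before $y$. The next example shows that in~\ref{it:r2} one has to let $z'$ depend on $y$, as we do.

\begin{example}[Dependence of $z'$ on $y$]
Let $n=1$, $J=\{1\}$, $f(x)=2x-\sqrt x$, and $p(x)=(x-1)^2$. For $y>1$, the only optimal solution of~\eqref{B1} is $1$. Fix any $z\ge4$. The objective of~\eqref{B3} is
\[
1+x^2-\sqrt x+z\,x(1-x)+(y-1)(1-x)^2 .
\]
For $y\ge1$ it is at least $1$ on $[\frac12,1]$, where $\sqrt x-x^2\le2(1-x)\le z\,x(1-x)$. For $y=1$ it is below $1$ at a sufficiently small $x>0$, and this remains true for $y$ slightly larger than $1$. For such $y$, every optimal solution of~\eqref{B3} rounds to $0$.
\end{example}

\section{Final Remarks}
\label{sec:final}

The second paragraph of the proof of Theorem~\ref{thm:reform} uses no topology. It applies to any feasible problem of the form~\eqref{P} on any set $\D$, provided that $f$ is bounded below, the $h_j$ are nonnegative, and $\inf_{\D\setminus\cH}h>0$. One takes this infimum as $\tilde h$ and reads optimal values as infima. In~\cite{qvz}, the role of compactness, continuity, and closedness is thus to guarantee two lower bounds: one on the objective, and a positive one on the violation at infeasible points.

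\end{document}
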